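# Saddle points can attract the three-term RMIL conjugate gradient method with Wolfe step-lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Feng and Zou established first-order global convergence of the three-term RMIL conjugate gradient method under the standard Wolfe line search. They studied its rate assuming that the Hessian at the limit is positive definite. We show that a random initial point does not secure this assumption. Let $x^*$ be a nondegenerate saddle point of a $C^2$ function of any number of variables, and let $\nu=|\lambda_{\min}|/\lambda_{\max}$ for its Hessian. Suppose that $\nu<\nu_0=(13\sqrt{57}-81)/192$, that the Wolfe curvature parameter is at least $3/5$, and that the decrease parameter is small enough. Then a periodic sequence of step-lengths, depending on the Hessian eigenvalues, satisfies the Wolfe conditions at every iteration and brings an open set of initial points to $x^*$ Q-linearly. This behavior survives small perturbations of the Hessian and of the step-lengths. The constant is optimal: on a quadratic in two variables with $\nu\ge\nu_0$, no Wolfe steps lead to the saddle point from outside the axis of positive curvature. For quadratics in any dimension with $\nu\ge1/3$, the same holds outside a hyperplane.

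**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Wolfe line search · Saddle point · Sharp threshold

**Mathematics Subject Classification** 90C30 · 90C26 · 65K05

## 1 Introduction

We are concerned with the problem
$$\min f(x),\quad x\in R^n,$$
for a smooth, possibly nonconvex function $f$ with gradient $g$. Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$, along
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.1}$$
Liu, Feng and Zou [1] combined the RMIL parameter of Rivaie et al. [2] with the three-term construction of Zhang et al. [3]. Their TTRMIL direction is
$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}. \tag{1.2}$$
For a bounded level set and a Lipschitz gradient, they proved that $\liminf\|g_k\|=0$ for every choice of Wolfe steps. Their rate theorem further assumes convergence to a point with positive definite Hessian [1, Assumption 4.1]. Later three-term RMIL methods, such as those of Salihu et al. [4], also come with global convergence results.

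For several other methods, a random start excludes limits with negative curvature. Lee et al. [5] proved this for gradient descent with a small constant step. O'Neill and Wright [6] treated the heavy-ball method, and Muşat and Boumal [7] treated a stabilized Armijo search. In linear conjugate gradients the residual grows along directions of negative curvature; see Dragomir et al. [8].

The closest examples of attraction known to us each have a special feature. The example in [7, Remark 6] needs an exceptional step size and disappears when that size is perturbed. The example of Davis and Drusvyatskiy [9, Sect. 1.1] is not $C^2$. Those of Ziyin et al. [10] are stochastic and nonmonotone.

In this paper we ask whether the convergence theorem of [1] can be strengthened to exclude saddle points for almost every start. Let $\nu=|\lambda_{\min}|/\lambda_{\max}$ at a saddle point, and put
$$\nu_0=\frac{13\sqrt{57}-81}{192}=0.0893\ldots$$
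With $\rho$ and $\sigma$ denoting the Wolfe parameters, we prove the following.

- If $\nu<\nu_0$, the Hessian is nonsingular, $\sigma\ge3/5$ and $\rho$ is small enough, then a periodic sequence of Wolfe steps brings an open set of initial points to the saddle point (Theorem 3.1). For the values $\rho=10^{-4}$, $\sigma=0.8$ used in [1], this covers all $\nu\le0.089$. On a double-well polynomial, a random start near the saddle point is captured with probability exponentially close to one as $n$ grows (Corollary 3.1).
- On a quadratic, no Wolfe steps lead to the saddle point from outside a hyperplane if $n=2$ and $\nu\ge\nu_0$ (Theorem 4.1), or if $n$ is arbitrary and $\nu\ge1/3$ (Theorem 4.2).

The attracting step-lengths are designed from the Hessian eigenvalues, but are the same for all initial points in the open set. We do not claim that a particular line search code produces them. The second method of [1], TTMRMIL, is not treated.

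Stabilization by periodic variation of parameters is a classical idea in control [11]. The device of sending an unstable direction onto a stable one appears in Leonov's work on the Brockett problem [12]. Here the step-length is the only control, and it must satisfy the Wolfe conditions while stabilizing all eigendirections at once.

Section 2 recalls the algorithm. Section 3 proves attraction, Sect. 4 proves the converse results, and Sect. 5 gives an explicit example.

## 2 Algorithm

For $0<\rho<\sigma<1$, the standard Wolfe conditions are
$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.1}$$

**Algorithm 2.1** (TTRMIL [1], with zero tolerance)

*Step 0:* Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* Terminate if $g_k=0$.

*Step 2:* Take any $\alpha_k>0$ satisfying (2.1), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3:* Form $d_{k+1}$ from (1.2), increase $k$ by one, and return to Step 1.

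We write $p_k=-d_k$, so that
$$p_{k+1}=g_{k+1}+\beta_{k+1}p_k-\theta_{k+1}y_k,\qquad g_k^Tp_k=\|g_k\|^2. \tag{2.2}$$
Dividing $f$ by a positive constant and multiplying the steps by that constant changes neither the iterates nor (2.1). We may therefore normalize $\lambda_{\max}=1$.

Consider a quadratic $f(x)=\frac12x^TAx$. Then (2.1) reads
$$1-\sigma\le\frac{\alpha_kp_k^TAp_k}{\|g_k\|^2}\le\Lambda:=2(1-\rho). \tag{2.3}$$
If $p_k^TAp_k\le0$, no Wolfe step exists and the run ends. Let $Ae=-\nu e$ with $\nu>0$. The components $u_k=e^Tg_k$ and $v_k=e^Tp_k$ satisfy $v_0=u_0$ and
$$u_{k+1}=u_k+\alpha_k\nu v_k,\qquad v_{k+1}=u_{k+1}+b_kv_k, \tag{2.4}$$
where
$$b_k=\beta_{k+1}-\alpha_k\nu\theta_{k+1}=-\frac{\alpha_k\,g_{k+1}^T(A+\nu I)p_k}{\|p_k\|^2}. \tag{2.5}$$

**Remark 2.1** A method of the form (1.1) obeys (2.4) with $b_k=\beta_{k+1}$. If all $\beta_k\ge0$, then $|u_k|$ is nondecreasing for any positive steps, so the saddle point cannot be the limit when $u_0\ne0$. This covers steepest descent, FR and PRP+.

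It also covers Algorithm 2.1 with exact line search on a quadratic. In that case $\theta_k=0$, $g_1^Tg_0=0$, and for $k\ge1$,
$$g_{k+1}^Tg_k=\beta_ky_k^Td_{k-1}=\frac{\alpha_k}{\alpha_{k-1}}\beta_kd_k^Ty_{k-1}=-\frac{\alpha_k}{\alpha_{k-1}}\beta_k^2\left(\|d_{k-1}\|^2-\|g_{k-1}\|^2\right)\le0.$$
Hence $\beta_{k+1}\ge0$. On quadratics, the attraction proved below therefore requires an inexact line search.

## 3 Convergence to a saddle point

We first define the threshold. Let $0\le\rho<(3-\sqrt5)/4$, so that $C:=\Lambda^2-\Lambda-1>0$. For $\nu>0$, let $r_+>0$ and $-s<0$ be the roots of
$$\Lambda\nu r^2-(C+\Lambda^2\nu)r-1=0.$$
Then
$$\nu=\frac{1-Cs}{\Lambda s(s+\Lambda)},\qquad r_+=\frac1{\Lambda\nu s}=\frac{s+\Lambda}{1-Cs}, \tag{3.1}$$
and $s$ decreases from $1/C$ to $0$ as $\nu$ increases. Put
$$K=\frac{4(1+\nu)(1+s)}{(1-\nu s)^2}=\frac{4\Lambda(1+\Lambda s)(s+\Lambda)}{(\Lambda^2-1)^2s},\qquad \bar a=\frac{1-\nu s}{2(1+\nu)}=\frac{(\Lambda^2-1)s}{2(1+\Lambda s)}. \tag{3.2}$$
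The inequality $r_+>K$ is equivalent to
$$(\Lambda^2-1)^2s-4\Lambda(1+\Lambda s)(1-Cs)>0. \tag{3.3}$$
The left side is a convex quadratic in $s$, negative at $0$ and positive at $1/C$. Let $s_\rho$ be its positive root, and let $\nu_\rho$ be the corresponding value in (3.1). Thus
$$r_+>K\iff\nu<\nu_\rho .$$

The number $\nu_\rho$ is continuous in $\rho$. For $\rho=0$ the quadratic is $16s^2+s-8$, which gives $s_0=(3\sqrt{57}-1)/32$ and the value of $\nu_0$ stated above. For $\rho=10^{-4}$ one finds $\nu_\rho=0.0892\ldots$

If $\nu<\nu_\rho$, then (3.3) gives
$$0<1-2\bar a=\frac{1-Cs}{1+\Lambda s}<\frac{(\Lambda^2-1)^2s}{4\Lambda(1+\Lambda s)^2}\le\frac{(\Lambda^2-1)^2}{16\Lambda^2}\le\frac9{64}.$$
Consequently
$$\tfrac25<\bar a<\tfrac12,\qquad 1+\nu<\frac1{2\bar a}<\tfrac54. \tag{3.4}$$

**Assumption 3.1** The Wolfe parameters satisfy $0<\rho<(3-\sqrt5)/4$ and $3/5\le\sigma<1$.

**Assumption 3.2** The function $f$ is $C^2$ near $x^*$ and $g(x^*)=0$. The matrix $A=\nabla^2f(x^*)$ is nonsingular, with $-\nu_\rho\lambda_{\max}<\lambda_{\min}<0$.

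Assumption 3.1 is in force throughout this section. A finite sequence $w=(a_0,\dots,a_{N-1})$ will be called a *word*. Define
$$M_\lambda(a)=\begin{pmatrix}1&-a\lambda\\ 1&a^2(1-\lambda)-a\end{pmatrix},\qquad \det M_\lambda(a)=a(a-1)(1-\lambda),$$
and
$$M_\lambda(w)=M_\lambda(a_{N-1})\cdots M_\lambda(a_0),\qquad \mu(w)=\prod_i|1-a_i|.$$
The first lemma reduces attraction to a condition on these matrices.

**Lemma 3.1** *Let $A$ be symmetric with largest eigenvalue $1$, and let $\Pi$ be the orthogonal projector onto $\ker(A-I)^\perp$. Let $w$ have entries in $(1-\sigma,\Lambda)\setminus\{1\}$, and extend it periodically to $\{a_k\}$. Suppose that $M_\lambda(w)$ has spectral radius less than $\mu(w)$ for every eigenvalue $\lambda\neq1$ of $A$.*

*Then there are $\varepsilon,\delta,q\in(0,1)$ with the following property. Suppose that $f$ is $C^1$, that*
$$\|g(x)-A(x-x^*)\|\le\varepsilon\|x-x^*\|\quad\text{for }\|x-x^*\|<\Delta, \tag{3.5}$$
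*that $|\alpha_k-a_k|\le\varepsilon$ for all $k$, and that*
$$\|x_0-x^*\|<\Delta,\qquad\|\Pi(x_0-x^*)\|<\delta\|x_0-x^*\|. \tag{3.6}$$
*Then every step of the TTRMIL iteration satisfies (2.1), and $0<\|x_{k+1}-x^*\|\le q\|x_k-x^*\|$.*

*Proof* Take $x^*=0$. Put $\xi_k=(I-\Pi)x_k$ and
$$z_k=\big(\Pi Ax_k,\ \Pi p_k,\ (I-\Pi)(p_k-x_k)\big)/\|\xi_k\|.$$
Let $\mathcal M(a)$ be the linear map that annihilates the third component and acts on the first two as $M_\lambda(a)$ in each eigenspace with $\lambda\ne1$. Replacing $w$ by several copies of itself, we may assume that
$$\|\mathcal M(a_{N-1})\cdots\mathcal M(a_0)\|\le\mu(w)/2.$$
Set $\varepsilon=\eta^2$, where $\eta$ is small. The constants implied below depend only on $A$ and $w$.

Suppose that $\|x_k\|<\Delta$ and $z_k=O(\eta)$. Write $a=a_k$, and measure vectors in units of $\|\xi_k\|$. Each of $x_k,g_k,p_k$ equals $\xi_k+O(\eta)$, so
$$x_{k+1}=(1-a)\xi_k+O(\eta).$$
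Since $0<|1-a|<1$, this gives $0<\|x_{k+1}\|\le q\|x_k\|$ for a fixed $q<1$. Hence (3.5) applies on the whole step, and
$$g_{k+1}=(1-a)\xi_k+O(\eta),\qquad y_k=-aAp_k+O(\eta^2).$$
Integrating the gradient along the step, we also get
$$\frac{f(x_k)-f(x_{k+1})}{\alpha_k\|g_k\|^2}=1-\frac a2+O(\eta)>\rho,\qquad\frac{g_{k+1}^Tp_k}{\|g_k\|^2}=1-a+O(\eta)<\sigma.$$
Thus (2.1) holds.

Next, $\beta_{k+1}=a(a-1)+O(\eta)$ and $\theta_{k+1}=1-a+O(\eta)$. By (2.2),
$$p_{k+1}=Ax_{k+1}+(\beta_{k+1}I+a\theta_{k+1}A)p_k+O(\eta^2). \tag{3.7}$$
Because $I-A=\Pi(I-A)\Pi$, while $\Pi g_{k+1}$ and $\Pi p_k$ are $O(\eta)$,
$$\beta_{k+1}+a\theta_{k+1}=\frac{a\,g_{k+1}^T(I-A)p_k}{\|p_k\|^2}+O(\eta^2)=O(\eta^2).$$
Apply $\Pi$ and $I-\Pi$ to (3.7), and use $Ax_{k+1}=Ax_k-aAp_k+O(\eta^2)$. The result is
$$z_{k+1}=\frac{\mathcal M(a)z_k}{|1-a|}+O(\eta^2).$$

Therefore $\|z_0\|\le\eta$ implies $z_k=O(\eta)$ for $k\le N$, and $\|z_N\|\le\eta/2+O(\eta^2)\le\eta$. The argument then repeats in every period. Finally, $p_0=g_0$ gives $z_0=O(\delta+\eta^2)$, so it suffices to take $\delta$ to be a small multiple of $\eta$. □

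Let $J=(2/5,\Lambda)\setminus\{1\}$, which is contained in $(1-\sigma,\Lambda)$. The threshold enters through the next lemma.

**Lemma 3.2** *For each $\lambda\in(-\nu_\rho,1)\setminus\{0\}$ there is a word $w$ over $J$ with $\operatorname{tr}M_\lambda(w)=0$ and $\det M_\lambda(w)>0$.*

*Proof* Write $M=M_\lambda$, $\ell=(1,-\lambda)$ and $\mathbf 1=(1,1)^T$. Then
$$M(1)=\mathbf 1\ell,\qquad \ell M(a)(u,v)^T=(1-\lambda)(u-a^2\lambda v). \tag{3.8}$$
We construct a product $W(t)$ for which $\varphi(t)=\operatorname{tr}(M(1)W(t))=\ell W(t)\mathbf 1$ satisfies $\varphi(1)>0>\varphi(\Lambda)$.

*Case 1* ($0<\lambda<1$). Let $(u_i,v_i)^T=M(\Lambda)^i\mathbf 1$ and $r_i=v_i/u_i$, so that $r_0=1$. As long as $\Lambda\lambda r_i<1$, we have $u_{i+1}>0$ and
$$r_{i+1}=1+\frac{\Lambda(\Lambda-1)(1-\lambda)r_i}{1-\Lambda\lambda r_i}\ge1+r_i.$$
Hence some $i$ has $u_i>0$ and $\Lambda\lambda r_i\ge1$. Take $W(t)=M(t)^{i+1}$. By (3.8), $\varphi(\Lambda)<0$ and $\varphi(1)=(1-\lambda)^{i+2}>0$.

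*Case 2* ($\lambda=-\nu<0$). The matrix $M(\Lambda)$ has positive entries, and its eigenvectors are $(1,r_+)^T$ and $(1,-s)^T$. Its normalized powers therefore converge to a positive multiple of $(1,r_+)^T(s,1)$. Completing the square in $a$ gives
$$(s,1)M(a)(1,r)^T=(1+s)(1+a\nu r)-(1+\nu)a(1-a)r=(1+s)\Big(1-\frac rK\Big)+(1+\nu)r(a-\bar a)^2. \tag{3.9}$$
This is negative at $a=\bar a$, $r=r_+$. Take $W(t)=M(t)^iM(\bar a)M(t)^i$. Since $\ell(1,r_+)^T>0$ and $(s,1)\mathbf 1>0$, we have $\varphi(\Lambda)<0$ for large $i$. By (3.8), $\varphi(1)=(1+\nu)^{2i+1}(1+\bar a^2\nu)>0$.

In both cases, if $a'$ is close to $1$, then $\operatorname{tr}(M(a')W(t))$ vanishes for some $t\in(1,\Lambda)$. Choose $a'>1$ in Case 1 and $a'<1$ in Case 2. An even number of entries are then below $1$, so the determinant is positive. All entries lie in $J$ by (3.4). □

We must now control all eigenvalues with one word. The first part of the next proof is the standard accessibility argument of control theory [13]. The second is an elementary instance of the theory of open subsemigroups of semisimple groups [14]. We give both in full.

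**Lemma 3.3** *Let $\lambda_1,\dots,\lambda_m$ be distinct points of $(-\nu_\rho,1)\setminus\{0\}$, and let $T_1,\dots,T_m$ be real $2\times2$ matrices with positive determinants. There is a word $w$ over $J$ such that $M_{\lambda_j}(w)$ is a nonzero multiple of $T_j$ for every $j$.*

*Proof* Let $\Phi(w)$ be the class of $(M_{\lambda_j}(w))_j$ in $PGL_2(R)^m$. The Lie algebra of this group is $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_m$, where each $\mathfrak g_j$ is the space of traceless $2\times2$ matrices. The elements $\Phi(a)$, $a\in J$, act on $\mathfrak g$ by conjugation, denoted $\operatorname{Ad}$.

*Part 1: $\Phi$ is a submersion at a dense set of words of each sufficiently large length.*

We first show that each $\mathfrak g_j$ is irreducible. The three coefficients of the matrix polynomial $M(a)=M_{\lambda_j}(a)$ generate the full matrix algebra, because $\lambda_j\ne0,1$. An invariant plane in $\mathfrak g_j$ would give an invariant line, by orthogonality for the form $\operatorname{tr}(XY)$. So suppose that $M(a)YM(a)^{-1}=c(a)Y$ for all $a\in J$, with $Y\neq0$ traceless.

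If $Y$ is singular, its kernel is invariant under all $M(a)$, hence under all matrices, which is impossible. If $Y$ is invertible, then $c(a)=\pm1$. The value $-1$ forces $\operatorname{tr}M(a)=0$, which holds for at most two values of $a$. So $Y$ commutes with the coefficients of $M$ and is scalar, which is again impossible.

The trace of $\operatorname{Ad}\Phi(a)$ on $\mathfrak g_j$ is $(\operatorname{tr}M(a))^2/\det M(a)-1$. This rational function of $a$ has residue $-1/(1-\lambda_j)$ at $0$. Thus the $\mathfrak g_j$ are pairwise nonisomorphic, and every invariant subspace of $\mathfrak g$ is a sum of some of them.

Let $V(w)\subset\mathfrak g$ be the span of the vectors $\Phi(w)^{-1}\partial\Phi(w)/\partial a_i$. For $w$ followed by $w'$, the product rule gives
$$V(ww')=V(w)+\operatorname{Ad}\Phi(w)^{-1}V(w'). \tag{3.10}$$
Hence $\sum_{w'}V(w')$ is invariant. It has a nonzero projection on every $\mathfrak g_j$, since no $M_{\lambda_j}(a)$ is projectively constant. It therefore equals $\mathfrak g$.

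If $V(w)$ has maximal dimension, (3.10) gives $\operatorname{Ad}\Phi(w)^{-1}V(w')\subset V(w)$ for all $w'$. So $V(w)=\mathfrak g$, and appending entries preserves this equality. The relevant minors are rational functions of the entries, so such words are dense in $J^N$ for all large $N$.

*Part 2: every element of $PSL_2(R)^m$ is attained.*

Let $S$ be the intersection of $PSL_2(R)^m$ with the interior of $\{\Phi(w)\}$. It is an open subsemigroup. We use the fact that an open subsemigroup of a connected group is the whole group once it contains the identity.

Fix $j$. Repeat the word of Lemma 3.2 a large odd number of times, and perturb it using Part 1. This shows that the $j$th projection of $S$ contains an elliptic element, that is, one with $\operatorname{tr}^2<4\det$. Being open, the projection contains an element of finite order, and hence the identity. Thus $S$ projects onto every factor.

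By induction on $m$, it remains to show the following: if $H$ is a connected Lie group and an open subsemigroup $S\subset PSL_2(R)\times H$ projects onto both factors, then $(1,1)\in S$.

The set $\{D:(D,1)\in S\}$ is nonempty and open. So it contains an element of finite order, in which case we are done, or a hyperbolic element $D$. In an eigenbasis of $D$, let
$$E=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Then $DED=E$ and $E^2=1$ in $PSL_2(R)$. Choose $h$ with $(E,h)\in S$, and a symmetric neighborhood $O$ of $1$ in $H$ with $\{D\}\times O\subset S$. By connectedness, $h^{-1}\in O^i$ for some $i$. Hence
$$(D^i,h^{-1})(E,h)(D^i,1)=(E,1)\in S,$$
and the square of this element is $(1,1)$. □

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. There are a periodic sequence of positive step-lengths, depending only on $\rho$ and the eigenvalues of $A$, and a nonempty open set of initial points with the following property. From each of these points, all the steps satisfy (2.1) and Algorithm 2.1 converges Q-linearly to the saddle point $x^*$.*

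*The conclusion persists if the step-lengths are perturbed by a uniformly small amount, and if $f$ is replaced by a $C^2$ function having a stationary point with Hessian sufficiently close to $A$.*

*Proof* Normalize $\lambda_{\max}=1$, and let $\lambda_1,\dots,\lambda_m$ be the other distinct eigenvalues. The matrix $D_j=M_{\lambda_j}(3/7)$ has determinant $-\frac{12}{49}(1-\lambda_j)<0$, so it has a real eigenbasis. Let $T_j$ be given by the matrix $E$ above in that basis. Lemma 3.3 supplies a word $w$ with $M_{\lambda_j}(w)=c_jT_j$ for all $j$.

Let $w_i$ consist of $i$ copies of $3/7$ followed by $w$. Then $M_{\lambda_j}(w_i)=c_jT_jD_j^i$ has trace zero. The square of its spectral radius is therefore the absolute value of its determinant, and
$$\frac{|\det M_{\lambda_j}(w_i)|}{\mu(w_i)^2}=\frac{c_j^2}{\mu(w)^2}\Big(\frac34(1-\lambda_j)\Big)^i\le\frac{c_j^2}{\mu(w)^2}\Big(\frac{15}{16}\Big)^i,$$
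where the inequality uses (3.4). For large $i$, Lemma 3.1 applies to $w_i$.

Condition (3.5) holds for some $\Delta>0$ whenever the Hessian at the stationary point is within $\varepsilon/2$ of $A$. The required open set is (3.6). □

Since $\nu_\rho\to\nu_0$ as $\rho\to0$, the theorem applies to every nondegenerate saddle point with $\nu<\nu_0$ once $\rho$ is small enough. The next result shows that the attracted set can fill almost all of a ball.

**Corollary 3.1** *Let Assumption 3.1 hold and let $0<\nu<\nu_\rho$. For $n\ge2$ define*
$$f_n(\bar x,t)=\frac12\|\bar x\|^2+\frac\nu4(t^2-1)^2,\qquad(\bar x,t)\in R^{n-1}\times R.$$
*There are a periodic sequence of step-lengths and constants $\Delta,\delta>0$, all independent of $n$, with the following property. If $x_0$ is uniformly distributed in $\|x\|<\Delta$, then with probability at least $1-2e^{-n\delta^2/2}$ all the steps satisfy (2.1) and Algorithm 2.1 converges to the saddle point $0$.*

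*Proof* The run stays in the plane spanned by $(\bar x_0,0)$ and $(0,1)$, where it coincides with a run for $f_2$. Apply Theorem 3.1 to $f_2$. By (3.6), it suffices that $|t_0|<\delta\|x_0\|$. Each of the two excluded spherical caps has normalized measure at most $e^{-n\delta^2/2}$ [15, Lemma 2.2]. □

The function $f_n$ satisfies the global convergence assumptions of [1]. Its only stationary points are the saddle point and two global minimizers.

## 4 Sharpness of the constant

We now allow arbitrary Wolfe steps, including steps that depend on the whole run. Primes denote quantities at the next iteration.

**Theorem 4.1** *Let $0<\rho<\sigma<1$ and $f(x)=\frac12\big((x^{(1)})^2-\nu(x^{(2)})^2\big)$, where $\nu\ge\nu_0$. If $x_0^{(2)}\ne0$, then every run of Algorithm 2.1 satisfies $|x_k^{(2)}|\ge|x_0^{(2)}|$ as long as $f(x_k)>0$. No such run reaches or converges to the origin.*

*Proof* We construct a function $\psi\le1$ of the state, equal to $1$ initially, such that $(x_k^{(2)})^2\psi$ is nondecreasing.

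Define $s,r_+,K$ by (3.1) and (3.2) with $\Lambda=2$. Since $\nu\ge\nu_0$,
$$\nu>\tfrac1{12},\qquad s<0.7,\qquad 2\nu s=\frac{1-s}{s+2}<\tfrac12,\qquad r_+\le K,\qquad K\ge8. \tag{4.1}$$
The function $F(t)=1+2(1+\nu)t/(1+2\nu t)$ is increasing on $[-s,\infty)$ and fixes $-s$ and $r_+$. Direct calculation gives
$$(1+2\nu t)\Big(1+\frac{F(t)}s\Big)=\Big(1+\frac1s\Big)\Big(1+\frac ts\Big), \tag{4.2}$$
and $(1+2\nu t)(r_+-F(t))=(1-2\nu s)(r_+-t)$. Since $K\ge r_+$, the latter identity implies
$$(1+2\nu t)(K-F(t))\ge(1-2\nu s)(K-t)\qquad(t\ge0). \tag{4.3}$$

Consider a step from a point with $f>0$ and $g^{(2)}\ne0$. Write
$$p=(Pg^{(1)},rg^{(2)}),\qquad U=(g^{(2)}/g^{(1)})^2<\nu.$$
By (2.2), $P+Ur=1+U$. Hence
$$Q:=P^2+Ur^2=(1+U)\big(1+U(r-1)^2\big)\ge1.$$
By (2.3), $P^2>\nu Ur^2\ge U^2r^2$. Together with $P+Ur>0$, this gives $P>0$. Put
$$a=\alpha P,\qquad R=r/P,\qquad Y=r/Q,\qquad\kappa=1+a\nu R.$$
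In these variables (2.3) implies
$$0<a(1-\nu UR^2)<2(1+UR). \tag{4.4}$$
The step multiplies $g^{(1)}$ by $1-a$ and $g^{(2)}$ by $\kappa$. When $\kappa\ne0$, (2.4) and (2.5) give
$$r'=1+\frac{(1+\nu)a(a-1)Y}{\kappa}. \tag{4.5}$$
If $r\ge0$, then $Q\ge1+U\ge P$, so $0\le Y\le\min\{r,R\}$. If $r<0$, then $P\ge1$, so $R,Y\in[r,0)$.

Let $Z=r$ when $r<0$ and $Z=Y$ otherwise. Define
$$\chi(Z)=\Big(1+\frac1s\Big)\Big(1-\frac ZK\Big),\qquad\psi(Z)=\min\Big\{1,\ 1+\frac Zs,\ \chi(Z)\Big\}.$$
By (4.1), $\chi(Z)\ge0.3(8-Z)$ on $[0,8]$. In particular $\chi\ge1$ on $(-\infty,4]$ and $\psi=1$ on $[0,4]$.

We claim that $\psi(Z)>0$ implies $\kappa>0$ and, if the next point also has $f>0$,
$$\kappa^2\psi(Z')\ge\psi(Z). \tag{4.6}$$

*Case 1* ($r<0$). Here $r>-s$, so $\nu|R|<1$ and $1-\nu UR^2\ge1+UR$. By (4.4), $a<2$. Thus
$$\kappa\ge1+2\nu r>\tfrac12,\qquad\kappa^2\ge1+4\nu r\ge1+r/s=\psi(Z).$$
If $a\le1$, then $1\le r'\le1+(1+\nu)s/2<2$. If $a>1$, then $F(r)\le r'\le1$. So (4.6) holds when $r'\ge0$, because then $\psi(Z')=1$. When $r'<0$, (4.2) gives
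$$\kappa^2\psi(Z')\ge(1+2\nu r)\Big(1+\frac1s\Big)\Big(1+\frac rs\Big)\ge\psi(Z).$$

*Case 2* ($r\ge0$, $a\le1$). Now $\kappa\ge1+a\nu Y\ge1$ and $r'\le1$. If $r'\ge0$, then $\psi(Z')=1$. Otherwise, (4.5) and the identity (3.9) give
$$\kappa(s+r')\ge(1+s)(1+a\nu Y)-(1+\nu)a(1-a)Y\ge s\chi(Y).$$
Hence $\kappa\psi(Z')\ge\psi(Z)>0$, and (4.6) follows.

*Case 3* ($r\ge0$, $a>1$). Here $\kappa\ge1+a\nu Y$, $r'\ge1$ and $Z'=Y'$. It suffices to prove $\kappa^2\chi(Y')\ge\psi(Y)$. Put $\hat Y=\min\{a,2\}Y/2$. We first show that
$$\kappa\ge a-1,\qquad Y'\le\max\{F(\hat Y),6\}. \tag{4.7}$$

For $a\le2$, the first inequality is clear, and (4.5) gives $r'\le F(\hat Y)$.

Let $a>2$. Then $|g^{(1)}|$ increases while $f=\frac12(g^{(1)})^2(1-U/\nu)$ decreases. So $U'>U$, which means $\kappa>a-1$. Put $\tau=(1+\nu)aY\sqrt U$. By (4.5), $U'(r'-1)^2=\tau^2$, and therefore $Y'\le r'/(1+\tau^2)$. By (4.4),
$$a-2\le UR(2+a\nu R)\le2UR\kappa.$$
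If $R\le4(1+\nu)Y$, write $a(a-1)=2+(a+1)(a-2)$ in (4.5). This gives
$$r'\le F(Y)+2(1+\nu)(a+1)URY\le F(Y)+\frac{8(a+1)}{a^2}\tau^2\le F(Y)+6\tau^2.$$
If $R>4(1+\nu)Y$, write $a(a-1)=a+a(a-2)$ instead. This gives
$$r'\le1+\frac{(1+\nu)Y}{\nu R}+2\tau R\sqrt U\le1+\frac1{4\nu}+\frac1{6\nu}+6\tau^2\le6(1+\tau^2),$$
where the second inequality uses $\nu UR^2<1$ and the third uses $\nu>1/12$. This proves (4.7).

Suppose that $Y'\le6$. By (4.5) and (4.7),
$$Y'-1\le(1+\nu)aY\le\frac{1+\nu}\nu(\kappa-1)\le13(\kappa-1).$$
Using $\kappa^2\ge2\kappa-1$, we obtain
$$\kappa^2\chi(Y')\ge\frac{0.3}{13}(2Y'+11)(8-Y')\ge1.$$
The last inequality holds at $Y'=0$ and $Y'=6$, hence between them by concavity.

Suppose that $Y'>6$. Then $Y'\le F(\hat Y)$, and $\hat Y>1$ because $F(1)<3$. Also $\hat Y\le Y<K$ and $\kappa\ge1+2\nu\hat Y$. By (4.3),
$$\kappa^2(K-Y')\ge(1+2\nu)(1-2\nu s)(K-Y)\ge K-Y,$$
where the last inequality uses $2\nu s\le1-s$. This completes the proof of (4.6).

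Initially $r=1$, so $\psi(Z_0)=1$. Induction gives $(x_k^{(2)})^2\psi(Z_k)\ge(x_0^{(2)})^2$ while $f(x_k)>0$, which proves the first assertion. The first iterate with $f\le0$, if there is one, is nonzero, since $x_0\ne0$ and $\kappa>0$. All later values of $f$ are negative and decreasing. In either case the origin is neither reached nor the limit. □

Thus $\nu_0$ cannot be replaced by a larger constant in the statement that follows Theorem 3.1. In higher dimensions we obtain a converse with a larger threshold.

**Theorem 4.2** *Let $0<\rho<\sigma<1$ and $f(x)=\frac12x^TAx$, where $\lambda_{\max}>0$ and $\lambda_{\min}\le-\lambda_{\max}/3$. Let $e$ be an eigenvector for $\lambda_{\min}$. If $e^Tx_0\ne0$, then $|e^Tx_k|$ is strictly increasing in every run of Algorithm 2.1.*

*Proof* Normalize $\lambda_{\max}=1$ and $\lambda_{\min}=-\nu$, so that $\nu\ge1/3$. In the notation of (2.4), put $r=v/u$ and $c=\|g\|^2/\|p\|^2\in(0,1]$. It suffices to prove by induction that
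$$r>0,\qquad rc\le4.$$
Initially $r=c=1$.

By homogeneity take $\|p\|=1$. Write
$$g=cp+h,\qquad\alpha Ap=\omega cp+t,\qquad h,t\perp p,\qquad\gamma=\alpha\nu.$$
Then $\|h\|^2=c-c^2$, and $0<\omega<2$ by (2.3). Since the spectrum of $A$ lies in $[-\nu,1]$,
$$\omega c\le\alpha\le3\gamma,\qquad\|t\|\le\alpha(1+\nu)/2\le2\gamma. \tag{4.8}$$
Put $X=t^T(t-h)$. From (2.2), (2.4) and (2.5),
$$\theta'=(1-\omega)c,\qquad g'=\theta'p+h-t,\qquad p'-g'=Xp+\theta't,$$
$$b=\omega(\omega-1)c^2+(\omega-1)c\gamma+X,\qquad r'=1+\frac{br}{1+\gamma r}.$$
We have $\omega(\omega-1)\ge-1/4$, $X\ge-\|h\|^2/4$ and $1+(\omega-1)c>0$. Hence $\gamma+b>-c/4$. Since $rc\le4$, this gives $r'>0$.

For the second inequality, note that $c'=1/(1+T)$, where
$$T=\frac{X^2+\theta'^2\|t\|^2}{\|t-h\|^2+\theta'^2}.$$
The Cauchy–Schwarz inequality gives $T\le\|t\|^2$. Consequently
$$X^2\le T\|t-h\|^2=T(2X-\|t\|^2+\|h\|^2)\le T(2X-T+\|h\|^2),$$
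and so
$$X\le T+\sqrt T\,\|h\|\le\tfrac43T+\tfrac34(c-c^2).$$
Also $4\omega(\omega-1)\le3+\frac52\omega$ on $[0,2]$. With (4.8), these bounds give
$$4b\le3c+\tfrac{23}2c\gamma+\tfrac{16}3T.$$
Therefore
$$(3+4T)(c+4\gamma)-4b\ge\gamma\big(12-\tfrac{23}2c\big)-4T\big(\tfrac43-c-4\gamma\big)\ge\gamma\Big(12-\tfrac{23}2c-\big(\tfrac43-c\big)^2\Big)\ge0.$$
The second inequality uses $T\le4\gamma^2$ and $16\gamma(z-4\gamma)\le z^2$ with $z=\frac43-c$. The third holds at $c=0$ and $c=1$, hence on $[0,1]$ by concavity.

Finally, $r\le4/c$ gives
$$r'\le1+\frac{4\max\{b,0\}}{c+4\gamma}\le4(1+T),$$
that is, $r'c'\le4$. □

For $n\ge3$ and $\nu_0\le\nu<1/3$, we have not determined in general which Hessians admit attraction.

## 5 A numerical example

The proof of Theorem 3.1 gives no bound on the period, but short words exist. The following illustration uses rounded values, and none of the theorems depends on it.

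Take $\rho=10^{-4}$ and $\sigma=0.8$, as in [1], and $A=\operatorname{diag}(1,-1/50)$. Consider the word of length $20$
$$w=(\underbrace{1.9,\dots,1.9}_{4},\ 0.5,\ \underbrace{1.9,\dots,1.9}_{5},\ 1.55,\ \underbrace{0.25,\dots,0.25}_{9}).$$
All its entries lie in $(1-\sigma,\Lambda)=(0.2,1.9998)$. Multiplying the last nine factors and the first eleven factors separately gives
$$M_{-1/50}(w)\approx\begin{pmatrix}1.03479&0.0043462\\0.86924&0.0036506\end{pmatrix}\begin{pmatrix}1.52991&-1.73295\\4.8831&-27.1849\end{pmatrix}.$$
The trace is about $-0.0012$, and the determinant is about $1.134\times10^{-5}$. The eigenvalues are thus complex, with modulus about $0.0034$. On the other hand,
$$\mu(w)=0.9^9\cdot0.5\cdot0.55\cdot0.75^9\approx0.0080.$$

So the condition of Lemma 3.1 is met. From initial points in a sufficiently narrow cone about the first axis, every step is a Wolfe step, and each period divides the distance to the saddle point by about $125$. By Remark 2.1, steepest descent with the same steps cannot converge to the saddle point of this quadratic unless it starts on the first axis.

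## References

1. Liu, J.K., Feng, Y.M., Zou, L.M.: Some three-term conjugate gradient methods with the inexact line search condition. Calcolo **55**, 16 (2018)
2. Rivaie, M., Mamat, M., June, L.W., Mohd, I.: A new class of nonlinear conjugate gradient coefficients with global convergence properties. Appl. Math. Comput. **218**, 11323–11332 (2012)
3. Zhang, L., Zhou, W.J., Li, D.H.: A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. IMA J. Numer. Anal. **26**, 629–640 (2006)
4. Salihu, N., Kumam, P., Salihu, S., Seangwattana, T.: Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application. RAIRO Oper. Res. **60**, 1269–1286 (2026)
5. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
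6. O'Neill, M., Wright, S.J.: Behavior of accelerated gradient methods near critical points of nonconvex functions. Math. Program. **176**, 403–427 (2019)
7. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804
8. Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N.: A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494
9. Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. **22**, 561–606 (2022)
10. Ziyin, L., Li, B., Simon, J.B., Ueda, M.: SGD can converge to local maxima. In: International Conference on Learning Representations (2022)
11. Meerkov, S.M.: Principle of vibrational control: theory and applications. IEEE Trans. Autom. Control **25**, 755–762 (1980)
12. Leonov, G.A.: The Brockett stabilization problem. Autom. Remote Control **62**, 847–849 (2001)
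13. Jakubczyk, B., Sontag, E.D.: Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. SIAM J. Control Optim. **28**, 1–33 (1990)
14. San Martin, L.A.B., Tonelli, P.A.: Semigroup actions on homogeneous spaces. Semigroup Forum **50**, 59–88 (1995)
15. Ball, K.: An elementary introduction to modern convex geometry. In: Levy, S. (ed.) Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
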